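# On the overlaps between eigenspaces of two noisy copies of a large matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two independent noisy copies of a large matrix, with multiplicative or additive Gaussian noise, and ask whether the eigenspaces of a band of eigenvalues overlap in *every* direction. We prove that they do as long as gaps isolate the band in the sample spectrum, up to the very noise level at which a gap closes. If instead the band ends inside the bulk, a positive fraction of the directions are almost orthogonal. In the first case we compute the exponential rate of the determinant of the overlap matrix exactly. It is a sum of two terms, one for each sample, and it is determined by the observed spectrum. For equal noise levels, the logarithmic distance from a sample eigenspace to the unknown true one is half the distance between the two samples.

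## I. Introduction

Principal component analysis, factor hedging and the ground state of free fermions all involve the subspace spanned by a band of consecutive eigenvectors of a large matrix. When the matrix is observed through strong noise, individual eigenvectors are scrambled. The subspace is then the natural thing to compare from one experiment to the next.

Bun, Bouchaud and Potters [1] computed the mean squared overlaps between the eigenvectors of two noisy copies $S$ and $\tilde S$ of a matrix $C$, and found that the sample spectra determine them. Their work extended the overlaps between sample and population of [2]. Later results concern individual eigenvectors [3, 4], outliers [5] and intersecting time windows [6]. Summed over a band, mean overlaps tell us how well a *typical* direction of one eigenspace is reproduced by the other. Here we ask about the *worst* direction. When does an eigenspace of $S$ contain a vector almost orthogonal to the whole corresponding eigenspace of $\tilde S$? With of order $N$ dimensions to choose from, mean overlaps cannot decide this.

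The relevant quantities are the singular values of the overlap matrix. Allez and Bouchaud [7] studied them, and their product, perturbatively in the noise (see also [8]). The Davis–Kahan theorem [9] and refinements such as [10] require the noise to be small enough compared with the signal. Exact asymptotics are known for finite or mesoscopic rank [5, 11, 12]. Moreover, a bound on the angle between each sample and $C$ does not answer our question. That angle can be close to $\pi/2$ while the gap is still open [11], and the triangle inequality is then useless.

We show that a gap in the sample spectrum is enough, whatever the spectrum of $C$ and the dimension of the band. We also obtain a non-perturbative formula for the determinant of the overlap matrix, a multiplicative counterpart of the convolution formula of [1]. The proof places the two samples on the two halves of an auxiliary one-dimensional lattice, where an orthogonal direction would be a bound state at the interface. We exclude such a state by a factorization on Fock space, of the kind used by Lehner [13] to compute norms of free operators.

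## II. Theoretical results

### A. Overlap matrix

Let $C$ be a deterministic real symmetric $N\times N$ matrix. Its eigenvalues stay in a fixed compact interval, and their distribution converges to $\varrho_C$. We treat two models, each with a noise level $t$ and a weight $b$.

- *Multiplicative noise:* $S=\sqrt C\,XX^{\mathsf T}\sqrt C/T$, where $X$ is $N\times T$ standard Gaussian. The interval lies in $(0,\infty)$, $t=\lim N/T\in(0,1)$, and $b(\mu)=\mu$.
- *Additive noise:* $S=C+W$, where $W$ is a GOE matrix with off-diagonal variance $t/N$, and $b(\mu)=1$.

The matrix $\tilde S$ is independent of $S$ and follows the same model with level $\tilde t\le t$. We allow $\tilde t=0$, which means $\tilde S=C$. The eigenvectors $u_i$ and $\tilde u_i$ are ordered by decreasing eigenvalue. For a band $I$ of consecutive indices, put

$$
G=\big(\langle u_i,\tilde u_j\rangle\big)_{i,j\in I},\qquad D_N(S,\tilde S)=-\frac1N\log(\det G)^2 .
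$$

The singular values of $G$ are the cosines of the principal angles between the two eigenspaces. Up to normalization, $D_N$ is the overlap distance of [7].

We recall some facts on the limiting density $\varrho_t$ of $S$ and its Stieltjes transform $\mathfrak g_t(z)=\int\varrho_t(x)\,dx/(z-x)$ [14, 15]. In the multiplicative and additive cases respectively, define

$$
z_t(\zeta)=\zeta+t\int\frac{\zeta\mu}{\zeta-\mu}\,d\varrho_C(\mu),\qquad
z_t(\zeta)=\zeta+t\int\frac{d\varrho_C(\mu)}{\zeta-\mu}. \tag{1}
$$

For $\operatorname{Im}z>0$, the equation $z_t(\zeta)=z$ has a unique solution in the upper half-plane, given respectively by

$$
\zeta_t(z)=\frac{z}{1-t+tz\,\mathfrak g_t(z)},\qquad \zeta_t(z)=z-t\,\mathfrak g_t(z).
$$

It extends continuously to real $z$ (to $z>0$ in the first case). The gaps of $\varrho_t$ consist of the points $z_t(\zeta)$, with $\zeta$ real and outside the support of $\varrho_C$, for which

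$$
\kappa_t(\zeta)^2:=t\int\frac{b(\mu)^2}{(\zeta-\mu)^2}\,d\varrho_C(\mu)<1 .
$$

Accordingly, we call the band **isolated** if there are $\zeta_1<\zeta_2$, positive in the multiplicative case, such that:

1. $\zeta_1$ and $\zeta_2$ stay at a positive distance from the spectrum of $C$ for large $N$;
2. $I$ indexes the eigenvalues of $C$ in $(\zeta_1,\zeta_2)$;
3. $\kappa:=\max_k\kappa_t(\zeta_k)<1$.

For a band containing the top eigenvalue, $\zeta_2$ can be taken arbitrarily large.

**Theorem 1.** *(a) If the band is isolated, there is $c>0$ such that the smallest singular value of $G$ satisfies*

$$
\liminf_{N\to\infty}s_{\min}(G)\ge c\qquad\text{almost surely.}
$$

*For additive noise and a band containing the top eigenvalue, one can take $c=(1-\kappa_t(\zeta_1))^2$.*

*(b) Let $\tilde t>0$, and let the two ends of $I$, divided by $N$, converge to distinct limits. Suppose that, for $S$ or for $\tilde S$, the eigenvalue at one end of $I$ converges to a point where the limiting density is positive. Then for every $\varepsilon>0$ there is $\gamma>0$ such that, almost surely for large $N$, at least $\gamma N$ singular values of $G$ are below $\varepsilon$.*

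For the second result, write $B_s=(z_s(\zeta_1),z_s(\zeta_2))$. Define a phase shift by $\delta_s(x)=\pi^{-1}\arg\zeta_s(x+i0)\,\mathbf 1_{x>0}$ for multiplicative noise, and by $\delta_s(x)=s\varrho_s(x)$ for additive noise.

**Theorem 2.** *If the band is isolated, then almost surely*

$$
D_N(S,\tilde S)\longrightarrow F(t)+F(\tilde t), \tag{2}
$$

*where*

$$
F(t)=\int_0^t\mathcal E(s)\,\frac{ds}{s^2},\qquad
\mathcal E(s)=\int_{x\in B_s}\int_{y\notin B_s}\frac{\delta_s(x)\,\delta_s(y)}{(x-y)^2}\,dy\,dx . \tag{3}
$$

The rest of this section proves Theorem 1(a) and Eq. (2). Equation (3) is derived in Appendix A, and Theorem 1(b) in Appendix B.

### B. Reduction to an oblique projector

For a compactly supported probability measure $\nu$, consider the Fock space

$$
\mathcal F=\bigoplus_{n\ge0}\big(L^2(\nu)\otimes\mathbb C^2\big)^{\otimes n}\otimes L^2(\nu).
$$

Let $C$ multiply the leftmost factor $L^2(\nu)$ by $\mu$. Let $\ell_\pm h=1\otimes e_\pm\otimes h$, where $e_\pm$ is the basis of $\mathbb C^2$. Then

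$$
\ell_\pm^*f(C)\ell_\pm=\int f\,d\nu,\qquad \ell_\pm^*f(C)\ell_\mp=0 . \tag{4}
$$

In the two models we set, respectively,

$$
S_\pm=Y_\pm Y_\pm^*\ \text{ with }\ Y_\pm=\sqrt C\,(1+r_\pm\ell_\pm),\qquad S_\pm=C+r_\pm(\ell_\pm+\ell_\pm^*).
$$

Let $\tau$ be the expectation in the constant function of the summand $n=0$. Under $\tau$, the operators $C,\ell_+,\ell_-$ are $*$-free, $\ell+\ell^*$ is semicircular, and $(1+r\ell)(1+r\ell^*)$ has the Marčenko–Pastur law of ratio $r^2$ [16]. In particular, $\tau$ is a trace on the algebra generated by $C$ and $S_\pm$.

We use two known results, with $r_+^2=t$ and $r_-^2=\tilde t$. Let $p$ be any fixed noncommutative polynomial.

- *Traces* [17]. With $\nu=\varrho_C$, almost surely $N^{-1}\operatorname{Tr}p(C,S,\tilde S)\to\tau\,p(C,S_+,S_-)$.
- *Norms.* With $\nu$ the spectral distribution of $C$ at size $N$, and the finite ratios $N/T$, $N/\tilde T$ as levels in the multiplicative case, almost surely
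$$
\|p(C,S,\tilde S)\|\le\|p(C,S_+,S_-)\|+o(1). \tag{5}
$$

Equation (5) follows from Fan, Sun and Wang [18, Sec. 4.2]. They consider a self-adjoint polynomial in independent GOE matrices and bounded deterministic matrices. Almost surely, its spectrum is eventually contained in any fixed neighbourhood of the spectrum obtained by replacing the GOE matrices with free semicircular elements.

In the multiplicative case, take $X$ and $\tilde X$ as off-diagonal blocks of one GOE matrix of size $N+T+\tilde T$. The resulting free model has the same moments as ours, as one sees by multiplying all dimensions by a large integer and using the convergence of traces. Both results extend, by uniform approximation, to polynomials in continuous functions of the three matrices.

We now work on $\mathcal F$, with $0\le r_\pm\le\sqrt t$ and with $z_t$ and $\kappa<1$ computed from $\nu$. For $\zeta\in\{\zeta_1,\zeta_2\}$, put $K_0=b(C)(\zeta-C)^{-1}$. By (4), $\|rK_0\ell\|\le\kappa$, and the product

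$$
(1-r\ell^*K_0)(\zeta-C)(1-rK_0\ell) \tag{6}
$$

equals $z_{r^2}(\zeta)-Y^*Y$ in the multiplicative case and $z_{r^2}(\zeta)-S$ in the additive case. Since $Y$ is invertible, $Y^*Y$ and $YY^*$ have the same spectrum. Thus $z_{r^2}(\zeta)$ is at distance at least $(1-\kappa)^2\operatorname{dist}(\zeta,\operatorname{supp}\nu)$ from the spectrum of $S$.

Cauchy–Schwarz in (1) also gives $z_{r^2}(\zeta_2)-z_{r^2}(\zeta_1)\ge(1-\kappa^2)(\zeta_2-\zeta_1)$. Hence the spectral projector $\Pi_\pm$ of $S_\pm$ on $B_{r_\pm^2}$ is norm-continuous in $r_\pm$. At $r_\pm=0$ it is the projector $Q$ on the band of $C$.

**Lemma.** *Let $P$ be a bounded idempotent on $\mathcal F$, norm-continuous in $(r_+,r_-)$ and equal to $Q$ at the origin. Suppose that its range is invariant under $S_+$ and its kernel under $S_-$. Then*

$$
\|\Pi_+-\Pi_-\|^2\le1-\|P\|^{-2}.
$$

*Proof.* The orthogonal projector on the range of $P$ is $P(P+P^*-1)^{-1}$, which is norm-continuous. It commutes with $S_+$, hence with $\Pi_+$. Commuting orthogonal projectors are at distance $0$ or $1$, and these two agree at the origin, so they always agree. In the same way, $\ker P=\ker\Pi_-$.

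For $v$ in the range of $\Pi_+$ we therefore have $v=P\Pi_-v$, so $\|\Pi_-v\|\ge\|v\|/\|P\|$. Using $P^*$ gives the same inequality with the signs exchanged. We conclude with

$$
\|\Pi_+-\Pi_-\|=\max\big(\|(1-\Pi_-)\Pi_+\|,\ \|(1-\Pi_+)\Pi_-\|\big).\qquad\square
$$

Below we construct such a $P$, with $\|P\|\le1/c+o(1)$ as $N\to\infty$. This proves Theorem 1(a), as follows.

By (6), and (5) applied to bump functions, $S$ eventually has no eigenvalue near the ends of $B_t$. The same holds for $\tilde S$ and $B_{\tilde t}$. The spectral projectors $\Pi,\tilde\Pi$ on these intervals are thus fixed continuous functions of $S,\tilde S$, and (5) gives $\limsup\|\Pi-\tilde\Pi\|^2\le1-c^2$.

Apply this also with $\tilde t=0$ to the intervals $(\zeta_k,\zeta_3)$, with $\zeta_3$ large. Projectors at distance less than one have equal rank. So $S$ has as many eigenvalues above $z_t(\zeta_k)$ as $C$ has above $\zeta_k$, which is the exact separation property [19]. Therefore $\Pi$ and $\tilde\Pi$ project on the eigenvectors with indices in $I$, and $\|\Pi-\tilde\Pi\|^2=1-s_{\min}(G)^2$.

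### C. Multiplicative noise

Let $a$ and $R$ be the centre and radius of the circle with diameter $[\zeta_1,\zeta_2]$. On $\ell^2(\mathbb Z;\mathcal F)$, let $(U\psi)(n)=\psi(n+1)$, and let $\mathbf 1_+,\mathbf 1_-$ be the indicators of $n\ge0$ and $n<0$. Define

$$
\Theta=a+RU,\quad M=(\Theta-C)^{-1},\quad K=b(C)M,\quad L=r_+\ell_+\mathbf 1_++r_-\ell_-\mathbf 1_- .
$$

The reason for this choice is that a solution of $\Theta\psi=C\psi$ decays to the right when $\psi(0)$ is in the band, and to the left when $\psi(0)$ is orthogonal to it. Indeed,

$$
(\Theta-\mu)^{-1}=
\begin{cases}
\sum_{k\ge0}(\mu-a)^k(RU)^{-k-1}, & |\mu-a|<R,\\[2pt]
-\sum_{k\ge0}(\mu-a)^{-k-1}(RU)^{k}, & |\mu-a|>R .
\end{cases} \tag{7}
$$

The operator $L$ puts one noise on each half of the lattice. By (4), for continuous $f$,

$$
L^*f(\Theta,C)L=\sum_\pm r_\pm^2\,\mathbf 1_\pm\Big[\int f(\Theta,\mu)\,d\nu(\mu)\Big]\mathbf 1_\pm . \tag{8}
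$$

This has two consequences, valid for both models.

First, $L^*KL$ acts only on the lattice index and does not couple the two halves. This is where the independence of the samples enters.

Second, $|a+Re^{i\varphi}-\mu|^2$ is affine in $\cos\varphi$. By convexity, the maximum of $\int b^2|\zeta-\mu|^{-2}d\nu$ over the circle is attained at $\zeta_1$ or $\zeta_2$. Taking $f=b^2|\zeta-\mu|^{-2}$ in (8) gives

$$
\|KL\|\le\kappa,\qquad\|L^*K\|\le\kappa . \tag{9}
$$

For $g\in\mathcal F$, we seek $\psi,\phi\in\ell^2(\mathbb Z;\mathcal F)$ such that

$$
\Theta\psi-\sqrt C(1+L)\phi=R\,g\,\mathbf 1_{\{-1\}},\qquad
(1+L^*)\sqrt C\,\psi=(1+L^*KL)\phi . \tag{10}
$$

Set $f=\sqrt C\psi$, $\chi=\phi-f$ and $h=RC^{-1/2}g\,\mathbf 1_{\{-1\}}$. The two equations become $f=K(h+\chi+L\phi)$ and $\chi=L^*(f-KL\phi)$. Equivalently,

$$
(1-L^*K)\chi=L^*Kh,\qquad(1-KL)f=K(h+\chi+L\chi).
$$

By (9) there is exactly one solution, and we define

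$$
Pg=\psi(0).
$$

The operator $P$ is norm-continuous in $(r_+,r_-)$. Its norm is bounded in terms of $(1-\kappa)^{-1}$, $R$, $\|M\|$, $\|C\|$ and $\|C^{-1}\|$. At the origin, (7) gives $P=Q$.

It remains to check the algebraic conditions of the Lemma. The only term of (10) that couples the two halves is $R\psi(0)$, in the first equation at site $-1$. Hence $(\mathbf 1_+\psi,\mathbf 1_+\phi)$ solves (10) with source $Pg$ in place of $g$, and $(\mathbf 1_-\psi,\mathbf 1_-\phi)$ solves it with source $(1-P)g$. Uniqueness gives $P^2=P$.

On each half, (10) involves only $Y_\pm$, $Y_\pm^*$ and operators on the lattice index. We may therefore multiply the two components of either half-solution by $Y_\pm Y_\pm^*$ and $Y_\pm^*Y_\pm$. This gives the solutions with sources $S_+Pg$ and $S_-(1-P)g$. Evaluating them at site $0$,

$$
PS_+P=S_+P,\qquad PS_-(1-P)=0 . \tag{11}
$$

The Lemma applies, which proves Theorem 1(a) for multiplicative noise.

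### D. Additive noise

Now $K=M$, and a single equation is enough:

$$
(\Theta-C-L-L^*+L^*ML)\,\psi=R\,g\,\mathbf 1_{\{-1\}} .
$$

The operator on the left is $(1-L^*M)M^{-1}(1-ML)$. It is invertible by (9), and we put

$$
Pg=\psi(0)=\Big[(1-ML)^{-1}\,RM\,(1-L^*M)^{-1}g\,\mathbf 1_{\{-1\}}\Big](0). \tag{12}
$$

On each half, the operator is $-S_\pm$ plus an operator on the lattice index. The previous argument, applied to $\mathbf 1_\pm\psi$ and $S_\pm\mathbf 1_\pm\psi$, gives $P^2=P$ and (11). The Lemma applies again.

For a band containing the top eigenvalue, choose $\zeta_2$ so large that every $\mu$ is closer to $\zeta_1$ than to $\zeta_2$. Then $\kappa=\kappa_t(\zeta_1)$. The coefficients in (7) have modulus at most $1/R$, and their moduli sum to $1/|\zeta_1-\mu|$. For a bounded sequence $f$, it follows that

$$
\|(MLf)(n)\|^2=\sum_\pm r_\pm^2\int\big\|\big((\Theta-\mu)^{-1}\mathbf 1_\pm f\big)(n)\big\|^2d\nu\le\kappa^2\sup_m\|f(m)\|^2,
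$$

because the two signs use disjoint sets of coefficients.

So $ML$ has norm at most $\kappa$ on $\ell^\infty(\mathbb Z;\mathcal F)$. The same holds for $M^*L$, and by duality for $L^*M$ on $\ell^1$. Finally, $RM$ has norm at most one from $\ell^1$ to $\ell^\infty$. Equation (12) gives $\|P\|\le(1-\kappa)^{-2}$, which completes the proof of Theorem 1(a).

### E. Product formula

We have $D_N=-N^{-1}\operatorname{Tr}\log(\Pi\tilde\Pi\Pi+1-\Pi)$. By Theorem 1(a), the argument of the logarithm stays bounded away from zero. Hence $D_N$ converges almost surely to

$$
D=-\tau\log(\Pi_+\Pi_-\Pi_++1-\Pi_+),\qquad\nu=\varrho_C .
$$

Since $\|\Pi_\pm-Q\|<1$, the range of $\Pi_\pm$ is the graph over $Q\mathcal F$ of

$$
Z_\pm=(1-Q)\Pi_\pm Q\,(Q\Pi_\pm Q)^{-1}.
$$

The operator $V_\pm=(Q+Z_\pm)(1+Z_\pm^*Z_\pm)^{-1/2}$ maps $Q\mathcal F$ isometrically onto this range. On $Q\mathcal F$,

$$
V_+^*V_-=(1+Z_+^*Z_+)^{-1/2}\,(1+Z_+^*Z_-)\,(1+Z_-^*Z_-)^{-1/2}.
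$$

This operator is invertible because $\|\Pi_+-\Pi_-\|<1$. The Fuglede–Kadison determinant $\Delta(A)=\exp\tau\log|A|$ is multiplicative on invertible elements, and $\log\Delta(e^A)=\operatorname{Re}\tau(A)$ [20]. Writing $F(r_\pm^2):=\tau\log(1+Z_\pm^*Z_\pm)$, we get

$$
D=F(t)+F(\tilde t)-2\log\Delta(1+Z_+^*Z_-). \tag{13}
$$

We show that the last term vanishes. Let $\omega(\mu)$ equal $e^{i\varphi}$ on the band and $1$ elsewhere. Multiply the component of $\mathcal F$ with labels $(\mu_n,\epsilon_n,\dots,\mu_1,\epsilon_1,\mu_0)$ by $\prod_{k:\epsilon_k=+}\omega(\mu_k)\overline{\omega(\mu_{k-1})}$. Conjugation by this unitary preserves $\tau$, $C$ and $\ell_-$, and sends $\ell_+$ to $\omega(C)\ell_+\omega(C)^*$. It therefore sends $Z_+^*Z_-$ to $e^{i\varphi}Z_+^*Z_-$.

It follows that $\tau((Z_+^*Z_-)^k)=0$ for all $k\ge1$, and that the spectrum of $Z_+^*Z_-$ is invariant under rotations. This spectrum avoids $-1$, so it avoids the unit circle, for every $(r_+,r_-)$.

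The Riesz projector for the part of the spectrum outside the circle is continuous in $(r_+,r_-)$ and vanishes at the origin, so it always vanishes. The spectral radius is thus less than one. The power series of $\log(1+Z_+^*Z_-)$ converges, and each of its terms has zero trace. This proves (2).

## III. Application

### A. Distance to the true eigenspace

Take two samples with the same noise level and an isolated band. Theorem 2, used with $\tilde t=t$ and with $\tilde t=0$, gives

$$
D_N(S,C)=\tfrac12D_N(S,\tilde S)+o(1).
$$

The left side involves the unknown matrix. The right side is a determinant computed from the data, with no smoothing parameter.

The limit can also be predicted from the spectrum of one sample. The Stieltjes transform $h_s$ of $\delta_s$ is $\log(z/\zeta_s(z))$ in the multiplicative case (see Appendix A) and $z-\zeta_s(z)$ in the additive case. Cauchy's formula gives

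$$
\mathcal E(s)=\frac1{4\pi^2}\oint\!\!\oint\frac{h_s(z)\,h_s(z')}{(z-z')^2}\,dz\,dz',
$$

on two nested counterclockwise contours that cross the real axis in the two gaps. Since (1) is affine in $t$, we can parametrize them by

$$
z=\zeta_t(w)+\frac st\big(w-\zeta_t(w)\big),\qquad\zeta_s(z)=\zeta_t(w),
$$

where $w$ runs around the observed band. Only $\mathfrak g_t$ away from the spectrum is needed, so there is no need to recover $\varrho_C$.

### B. Eigenspace stability

Let $C$ have eigenvalues $\pm1$ in equal proportions, with additive noise $t=\sigma^2$, and take the upper half as the band. The Davis–Kahan $\sin2\theta$ theorem and the triangle inequality exclude orthogonal directions for $\sigma<1/2$. Theorem 1 gives $\liminf s_{\min}(G)\ge(1-\sigma)^2$ for all $\sigma<1$, and $s_{\min}(G)\to0$ for $\sigma>1$.

For covariance matrices, let a fraction $\alpha$ of the eigenvalues of $C$ equal $\theta>1$ and the others equal $1$. Minimizing $\kappa_t$ between the two levels shows that the transition takes place at

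$$
\frac NT=\frac{(\theta-1)^2}{\big[(\alpha\theta^2)^{1/3}+(1-\alpha)^{1/3}\big]^3},
$$

when this value is below one. Above it, some portfolios that are neutral to all the factors estimated in one period lie almost entirely in the factor space of the next period, although $C$ has not changed. A small singular value of $G$ is then no evidence of non-stationarity.

As a check on (3), take additive noise, a level $\theta$ of weight $\alpha\to0$, and all other levels zero. Then $\mathcal E(s)/s^2\simeq\alpha/(\theta^2-s)$, so $F(t)\simeq-\alpha\log(1-t/\theta^2)$. This matches the squared overlap $1-t/\theta^2$ of a single outlier [11].

### C. Correlated noises

Suppose that two additive noises have a common GOE part $W_0$ of level $t_0\le\tilde t$, and that the band is isolated at level $t$. As in [1], we condition on $W_0$ and absorb it into $C$.

By Sec. II B, the points $z_{t_0}(\zeta_k)$ delimit the band $I$ of $C+W_0$ and stay away from its spectrum. Write $m_k=\int(\zeta_k-\mu)^{-2}d\varrho_C$. The new values of $\kappa^2$ are $(t-t_0)m_k/(1-t_0m_k)$, which are less than one because $tm_k<1$. Theorem 1(a) therefore still applies, and Theorem 2 gives

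$$
D_N(S,\tilde S)\longrightarrow F(t)+F(\tilde t)-2F(t_0).
$$

## IV. Conclusion

Two noisy copies of a matrix have band eigenspaces that overlap in every direction whenever gaps isolate the band, and this fails when the band ends inside the bulk. In the first regime, the overlap distance is additive and is an explicit functional of the observed spectrum.

Three points are not settled here. Theorem 1 does not cover a band that ends where the density vanishes without being isolated, as at a cusp. We do not know the best constant in Theorem 1(a), although a single outlier shows that it cannot exceed $1-\kappa^2$. Finally, partially overlapping time windows couple the two halves of the lattice in (8), and our proof does not apply to them.

## Appendix A: Overlap distance for one sample

We prove that the function $F$ of Sec. II E is given by (3). For multiplicative noise, we remove the observations $x_1,x_2,\dots\sim\mathcal N(0,C)$ one at a time.

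*Reduction to one step.* Let $A_n=N^{-1}\sum_{k\le n}x_kx_k^{\mathsf T}$. Restrict $s=\lim N/n$ to a compact interval in $(0,t]$, short enough that the two gaps of $A_n$ contain fixed intervals. Put

$$
\Lambda_n=-\operatorname{Tr}f_2\big(Qf_1(A_n)Q+1-Q\big).
$$

Here $f_1$ and $f_2$ are smooth with compact support. The function $f_1$ equals the indicator of the band outside those fixed intervals, and $f_2=\log$ on $[c^2/2,1]$. By Sec. II, $\Lambda_n=ND_N(A_n,C)$ with probability tending to one, and $\mathbb E\Lambda_n/N\to F(s)$.

Smooth compactly supported functions are Lipschitz for the trace norm, by Fourier inversion and Duhamel's formula. Hence $|\Lambda_{n-1}-\Lambda_n|\le\text{const}\,\|x_n\|^2/N$, which is bounded in $L^2$. It is therefore enough to show that

$$
\Lambda_{n-1}-\Lambda_n\to\mathcal E(s)\quad\text{in probability whenever }N/n\to s. \tag{A1}
$$

Indeed, summing over $n$ and using dominated convergence gives $F(s_2)-F(s_1)=\int_{s_1}^{s_2}\mathcal E(s)s^{-2}ds$, and $F(0^+)=0$ by norm continuity.

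*Rank-one formulas.* Rescale to $A=n^{-1}\sum_{k\le n}x_kx_k^{\mathsf T}$ and $\hat A=A-yy^{\mathsf T}$, where $y=x_n/\sqrt n$. Hats refer to $\hat A$ throughout. By rotation invariance in the sample index, $y=\sqrt A\,v$, where $v$ is independent of $A$ and consists of $N$ coordinates of a uniform unit vector in $\mathbb R^n$.

Let $\lambda_a$ be the eigenvalues of $A$, and put $y_a=\langle u_a,y\rangle$ and $\hat y_a=\langle\hat u_a,y\rangle$. Given $A$ and the $|y_a|$, the signs of the $y_a$ are independent and uniform. With probability tending to one, $\max_ay_a^2\le N^{-3/4}$, and both matrices are bounded and have the gaps of Sec. II B.

The characteristic polynomials satisfy

$$
\frac{\hat p(z)}{p(z)}=1+\sum_a\frac{y_a^2}{z-\lambda_a},\qquad
\frac{p(z)}{\hat p(z)}=1-\sum_a\frac{\hat y_a^2}{z-\hat\lambda_a}. \tag{A2}
$$

Thus $y_a^2=\hat p(\lambda_a)/p'(\lambda_a)$ and $\hat y_a^2=-p(\hat\lambda_a)/\hat p'(\hat\lambda_a)$. The eigenvalue equations give $\langle u_a,\hat u_b\rangle=y_a\hat y_b/(\lambda_a-\hat\lambda_b)$.

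Let $J$ be the complement of $I$, and factor $p=p_Ip_J$ and $\hat p=\hat p_I\hat p_J$ accordingly. In the basis $(u_a)$, the band eigenspace of $\hat A$ consists of the vectors $\big(y_af(\lambda_a)/\hat p_I(\lambda_a)\big)_a$, where $f$ is a polynomial of degree less than $|I|$. By Lagrange interpolation, it is the graph of the matrix

$$
Z_{ji}=\frac{y_iy_j}{\lambda_j-\lambda_i}\,\frac{p_J(\lambda_i)}{\hat p_J(\lambda_i)}\,\frac{p_I(\lambda_j)}{\hat p_I(\lambda_j)},\qquad i\in I,\ j\in J. \tag{A3}
$$

Let $(O_I,O_J)$ be the matrix of scalar products between the band eigenvectors of $C$ and the $u_a$. The matrix $H=O_I^{-1}O_J$ is bounded by Theorem 1(a). With probability tending to one,

$$
\Lambda_{n-1}-\Lambda_n=\log\det(1+Z^{\mathsf T}Z)-\log\big[\det(1+HZ)\big]^2 . \tag{A4}
$$

*The first term.* By interlacing, the intervals $[\hat\lambda_a,\lambda_a]$ are disjoint. Let $\delta^N$ be the indicator of their union. The inverse of $\det(1+Z^{\mathsf T}Z)$ is the squared determinant of $(\langle u_a,\hat u_b\rangle)_{a,b\in I}$. Cauchy's determinant formula and the values of $y_a^2,\hat y_a^2$ give the identity of [21]:

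$$
\log\det(1+Z^{\mathsf T}Z)=\sum_{i\in I,\,j\in J}\log\frac{(\lambda_i-\lambda_j)(\hat\lambda_i-\hat\lambda_j)}{(\lambda_i-\hat\lambda_j)(\hat\lambda_i-\lambda_j)}
=\int_{B_s}\int_{B_s^c}\frac{\delta^N(x)\delta^N(x')}{(x-x')^2}\,dx'dx .
$$

By (A2) and the concentration of quadratic forms in $v$, for $\operatorname{Im}z>0$,

$$
\exp\int\frac{\delta^N(x)}{z-x}\,dx=1+v^{\mathsf T}A(z-A)^{-1}v\longrightarrow1-s+sz\,\mathfrak g_s(z)=\frac z{\zeta_s(z)}. \tag{A5}
$$

So $\delta^N$ converges weakly in probability to $\delta_s$. The gaps keep $x$ away from $x'$, and the first term of (A4) tends to $\mathcal E(s)$.

*The second term.* The logarithms of the two polynomial ratios in (A3) are integrals of $\pm\delta^N(x)/(x-\lambda)$, with $x$ and $\lambda$ separated by a gap. They are bounded, so $\max Z_{ji}^2=O(N^{-3/2})$. They do not depend on the signs of the $y_a$. Now expand

$$
\det(1+HZ)=\sum_{I'\subset I,\ J'\subset J,\ |I'|=|J'|}\det H_{I'J'}\,\det Z_{J'I'} .
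$$

Each term carries the sign $\prod_{a\in I'\cup J'}\operatorname{sgn}y_a$, so distinct terms are orthogonal. The squared $k\times k$ minors of $H$ sum to at most $(N\|H\|^2)^k/k!$. By Hadamard's inequality, each squared $k\times k$ minor of $Z$ is at most $(k\max Z_{ji}^2)^k$. Averaging over the signs,

$$
\mathbb E_{\rm signs}\big[\det(1+HZ)-1\big]^2\le\sum_{k\ge1}\big(eN\|H\|^2\max Z_{ji}^2\big)^k\to0 .
$$

This proves (A1), and hence (3) for multiplicative noise.

*Additive noise.* Apply the formula just proved to the population matrix $1+\epsilon C$ at level $\epsilon^2t$, with cuts $1+\epsilon\zeta_k$. The band is isolated for small $\epsilon$, because $\kappa$ tends to its additive value. On Fock space, $(S_+-1)/\epsilon$ converges in norm to the additive model, so the values of $F$ converge.

By (A5), the measure $\epsilon^{-1}\delta_{\epsilon^2s}(1+\epsilon x)\,dx$ has Stieltjes transform tending to $s\,\mathfrak g_s$. It therefore converges weakly to $s\varrho_s(x)\,dx$. Its mass is $s\int(1+\epsilon\mu)\,d\varrho_C$, and the widths of the two gaps are bounded below uniformly in $\epsilon$ and $s\le t$, by (6). Dominated convergence in (3) gives the additive formula. $\square$

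## Appendix B: A band that ends inside the bulk

We prove Theorem 1(b). The ordering $\tilde t\le t$ plays no role here, so we may assume that the cut lies at a point $E$ with $\varrho_t(E)>0$.

The limiting spectra have no atoms. The band projectors $\Pi,\tilde\Pi$ can therefore be approximated by polynomials in $S,\tilde S$ in normalized Hilbert–Schmidt norm. By the convergence of traces, the singular values of $G$ have an almost sure deterministic limit law. It suffices to show that this law charges $[0,\varepsilon]$ for every $\varepsilon\in(0,1)$.

*Conditioning.* Take a block of $m=\lfloor\beta N\rfloor$ indices on each side of the cut, with $\beta$ small. Let $\mathcal V$ be the span of the $2m$ corresponding eigenvectors, and let $\mathcal Y\subset\mathcal V$ be the span of the $m$ that belong to $I$. Let $\mathcal V_0$ be the span of the other $u_i$ with $i\in I$.

Condition on $\tilde S$, on the eigenvalues $\lambda_i$ of $S$, and on its eigenprojectors outside the block. The frame of $\mathcal V$ then has a density proportional to $e^\Psi$ with respect to Haar measure, where

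$$
\Psi=N\sum_{i\in\text{block}}(\lambda_i-\bar\lambda)\,\langle u_i,\Gamma u_i\rangle .
$$

Here $\bar\lambda$ is the mean eigenvalue of the block. The matrix $\Gamma$ is $-(T/2N)C^{-1}$ for multiplicative noise and $C/(2t)$ for additive noise. The Haar mean of $\Psi$ is zero. By Jensen's inequality, the expected relative entropy with respect to Haar measure is at most $\mathbb E\Psi$.

*The entropy is small.* For $f(\mu)=1/\mu$ or $f(\mu)=\mu$, the measure $N^{-1}\sum_i\langle u_i,f(C)u_i\rangle\,\delta(x-\lambda_i)$ converges. Its limiting Stieltjes transform is $\int f(\mu)(\zeta_t(z)-\mu)^{-1}d\varrho_C$, multiplied by $\zeta_t(z)/z$ in the multiplicative case [2, 15].

Since $\operatorname{Im}\zeta_t(E)>0$, this transform is continuous up to the real axis near $E$. The limit measure associated with $\Gamma$ thus has density $\xi\varrho_t$ there, with $\xi$ continuous. The block converges to an interval $J_\beta$ around $E$, of length $O(\beta)$ and mass $2\beta$. If $\bar x$ is its mean under $\varrho_t$, then

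$$
\lim_{N\to\infty}\frac{\mathbb E\Psi}{N^2}=\int_{J_\beta}(x-\bar x)\big(\xi(x)-\xi(E)\big)\varrho_t(x)\,dx=o(\beta^2). \tag{B1}
$$

The expectation converges because $\|S\|$ is bounded in $L^2$.

*Geometry.* The space $\mathcal N=(\mathcal V_0\oplus\mathcal V)\cap\ker\tilde\Pi$ is fixed by the conditioning. The eigenvectors of $S$ have a density with respect to Haar measure, so almost surely $\dim\mathcal N=m$ and $\mathcal N\cap\mathcal V_0=0$. The projection $\mathcal V'$ of $\mathcal N$ on $\mathcal V$ then has dimension $m$.

Suppose that $k$ principal angles between $\mathcal V'$ and $\mathcal Y$ have sine at most $\varepsilon$. Lifting back to $\mathcal N$ gives a $k$-dimensional subspace of $\ker\tilde\Pi$ on which $\|(1-\Pi)v\|\le\varepsilon\|v\|$. So $(\langle u_i,\tilde u_j\rangle)_{i,j\notin I}$ has at least $k$ singular values not exceeding $\varepsilon$. The same holds for $G$, since complementary diagonal blocks of an orthogonal matrix share their singular values below one.

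Under Haar measure, the angles between $\mathcal V'$ and $\mathcal Y$ are asymptotically uniform on $[0,\pi/2]$ [22]. The average of a Lipschitz function of their sines is $O(m^{-1/2})$-Lipschitz in the frame. Concentration on $SO(2m)$ [17] therefore gives $\gamma_0,c_0>0$, depending only on $\varepsilon$, such that the event

$$
\mathcal B=\{\text{fewer than }\gamma_0m\text{ sines are at most }\varepsilon\}
$$

has Haar probability at most $e^{-c_0m^2}$ for large $m$. The entropy inequality and (B1) yield

$$
\limsup_{N\to\infty}\mathbb P(\mathcal B)\le\limsup_{N\to\infty}\frac{\log2+\mathbb E\Psi}{c_0m^2}=\frac{o(\beta^2)}{c_0\beta^2}.
$$

For small $\beta$ this is less than $1/2$. The deterministic limit law must then charge $[0,\varepsilon]$, which proves Theorem 1(b). $\square$
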